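# Semi-supervised Estimation of Means: An Elementary Proof of the Limit Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Brown and Cai showed that a least squares adjustment of the sample mean is asymptotically normal without any linear model. We give one short proof of their four limit theorems. It covers fixed and growing dimension, finitely and infinitely many unlabeled observations, variance estimation and the Berry–Esseen bound, all under the original hypotheses. The design matrix is handled by one truncation and Chebyshev's inequality, with no appeal to random matrix theory. A supplement derives the $\ell_2$-risk expansions from the same identity, without leave-out calculations.

*MSC:* 62F12, 62J05. *Keywords:* estimation of mean, least squares, limiting distribution, semi-supervised inference.

## 1. Introduction

When covariates are cheap and responses are costly, unlabeled data can sharpen the estimate of a mean. Let $(Y,X)\in\mathbb R\times\mathbb R^p$ have an unknown law $P$. We observe $n$ independent copies $(Y_i,X_i)$ and $m$ further independent copies $X_{n+1},\dots,X_{n+m}$ of $X$. The target is $\theta=\mathbb EY$. Zhang, Brown and Cai (2019), hereafter ZBC, study the estimator

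$$\hat\theta=\bar Y-\hat\beta_{(2)}^\top(\bar X-\hat\mu).\tag{1.1}$$

Here bars denote averages over the labeled sample, $\hat\beta_{(2)}$ is the least squares slope, and $\hat\mu$ is the average of all $n+m$ covariate vectors. Their *ordinary* setting has $m<\infty$. Their *ideal* setting has $m=\infty$ and $\hat\mu=\mathbb EX$.

Their main result is that $\hat\theta$ is asymptotically normal, with an estimable variance no larger than that of $\bar Y$, when $p$ is fixed or $p=o(\sqrt n)$. It is stated in four parts, Theorems 1–4 of the arXiv version. Their proof controls the inverse Gram matrix in three ways: by the law of large numbers for fixed $p$, by fourth moments for the Berry–Esseen bound, and by a theorem of Yaskov (2014) for growing $p$. That theorem rests on the barrier method of Srivastava and Vershynin (2013) and a martingale inequality. The case $m<\infty$ then takes two more central limit arguments.

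We prove the four parts together. Discarding observations can only decrease a Gram matrix. Once the standardized covariate vectors longer than a multiple of $\sqrt p$ are discarded, the remaining matrix has total variance $O(p^2/n)$, which tends to zero in exactly the range of the theorem. Uniform integrability shows that little has been discarded. It also supplies the Lindeberg condition and the consistency of the variance estimates.

The ingredients have precedents. For fixed $p$ and $m=\infty$, the bare central limit theorem is a familiar Slutsky argument for control variates (Glynn and Szechtman, 2002). The error decomposition below is the one ZBC use. The closest argument for growing $p$ is that of Portier and Segers (2019). As in Newey (1997), it relies on convergence of the whole Gram matrix, and it needs $\mathbb E|Z|^4=o(n)$ for the standardized covariates $Z$. ZBC allow this moment to be infinite. The deterministic inequalities of Kuchibhotla et al. (2019) also use two-sided control of the Gram matrix, which can fail here (Remark 1). Zhang and Bradic (2022) treat a different, cross-fitted estimator. Truncation of the norm is a preliminary step in the much sharper eigenvalue bounds of Oliveira (2016) and Mourtada (2022). Our observation is that for ZBC's theorem, this step followed by Chebyshev's inequality is enough.

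Section 2 gives the model and the statements, and Section 3 proves the main theorem. The Supplement treats the $\ell_2$ risk and a sharper Berry–Esseen bound; Section 3 does not depend on it.

## 2. Procedures and Results

### 2.1. The Regression Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Assume that $(Y,X)$ has finite second moments and that $\Sigma=\mathrm{Cov}(X)$ is nonsingular. Put $d=p+1$ and

$$Z=\Sigma^{-1/2}(X-\mathbb EX),\qquad W=(1,Z^\top)^\top,\qquad b=\mathbb E(ZY),\qquad \delta=Y-\theta-b^\top Z.$$

These definitions give

$$\mathbb EWW^\top=I_d,\qquad \mathbb E(W\delta)=0.$$

Nothing is assumed about $\mathbb E(\delta\mid X)$. Let $\tau^2=\mathbb E\delta^2>0$, so that $\sigma_Y^2:=\mathrm{Var}(Y)=\tau^2+|b|^2$. With $\rho=n/(n+m)$, which is $0$ for $m=\infty$, define

$$\nu^2=\tau^2+\rho|b|^2=(1-\rho)\tau^2+\rho\sigma_Y^2,\qquad \hat\nu^2=(1-\rho)\,MSE+\rho\,\hat\sigma_Y^2 .$$

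Here $MSE$ is the residual sum of squares divided by $n-d$, and $\hat\sigma_Y^2$ is the sample variance of the labels. If the design is singular, any measurable least squares solution may be used.

### 2.2. Asymptotic Distribution in the Ideal and Ordinary Settings

ZBC consider two regimes.

**(F)** The law $P$ is fixed.

**(G)** The law $P=P_n$ varies, $p=o(\sqrt n)$, and for constants $\kappa,M_1,M_2,M_3>0$,

$$\mathbb E|\delta/\tau|^{2+2\kappa}\le M_1,\qquad \sup_{|v|=1}\mathbb E|v^\top Z|^{2+\kappa}\le M_2,\qquad \mathbb E(|Z|^2\delta^2)\le M_3\,p\tau^2 .$$

**Theorem 1 (Asymptotic distribution; ZBC, Theorems 1–4).** *Assume (F) or (G), and let $m=m_n\in\{0,1,\dots,\infty\}$ be arbitrary. As $n\to\infty$,*

$$\frac{\sqrt n(\hat\theta-\theta)}{\nu}\xrightarrow{d}N(0,1),\qquad \frac{MSE}{\tau^2}\xrightarrow{P}1,\qquad \frac{\hat\nu^2}{\nu^2}\xrightarrow{P}1 .$$

*If (F) holds and $P$ has finite fourth moments, then for a constant $C$ depending only on $P$,*

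$$\sup_x\Big|\mathbb P\big(\sqrt n(\hat\theta-\theta)/\nu\le x\big)-\Phi(x)\Big|\le Cn^{-1/4}.\tag{2.1}$$

In particular, $\hat\theta\pm z_{1-\alpha/2}\,\hat\nu/\sqrt n$ has asymptotic coverage $1-\alpha$.

**Remark 1.** Under (G) the Gram matrix need not approach the identity. Take $Z$ to be a vector of independent random signs multiplied by an independent scalar $R$, where $\mathbb ER^2=1$ and $\mathbb P(|R|>t)\asymp t^{-3}$. Let $\delta$ be another independent sign, and let $p\asymp n^{2/5}$. Then (G) holds, but the largest eigenvalue is at least $\max_{i\le n}|Z_i|^2/n$, which has order $pn^{-1/3}\to\infty$. This is why we bound the matrix only from below.

**Remark 2.** ZBC state (2.1) for $m=\infty$ only. In that case the Supplement improves the rate to $n^{-1/2}$ under the same hypotheses.

### 2.3. The $\ell_2$ Risk

Following ZBC, let $\hat\theta^1$ be the point nearest to $\hat\theta$ in the interval $y_0\pm(2n+1)r$, where $y_0$ and $r$ are the midpoint and half-length of $[\min_iY_i,\max_iY_i]$. Put $\Gamma=\mathbb E(\delta ZZ^\top)$ and

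$$\Lambda=(\operatorname{tr}\Gamma)^2+3|\Gamma|^2-\mathbb E(\delta^2|Z|^2)+2\,\mathbb E(\delta^2Z)^\top\mathbb E(|Z|^2Z)+2p\tau^2 .$$

**Theorem 2 ($\ell_2$ risk; cf. ZBC, Theorems 5–6).** *Let $n\ge24$, $1\le p\le\sqrt n$, $\mathbb E\delta^4\le M$ and $\sigma_Y^2\le M$. Assume either that $\|v^\top Z\|_q\le M\sqrt q$ for all unit vectors $v$ and all $q\ge1$, or that $\max_j|Z_j|\le M$ almost surely. Then, for every $m$,*

$$n\,\mathbb E(\hat\theta^1-\theta)^2=\nu^2+O(p^2/n).\tag{2.2}$$

*Moreover $\Lambda=O(p^2)$, and for $m=\infty$,*

$$n\,\mathbb E(\hat\theta^1-\theta)^2=\tau^2+\Lambda/n+O(p^{5/2}/n^{3/2}).\tag{2.3}$$

*The implied constants depend only on $M$.*

**Remark 3.** The remainder in (2.3) is at most ZBC's $O(p^2/n^{5/4})$. The coefficient $\Lambda$ is their $p^2A_{n,p}$, with the Frobenius norm taken in standardized coordinates, as in their proof.

Their risk statements omit a bound on $\sigma_Y^2$, but their proofs use one tacitly, and some restriction is necessary. Indeed, let $Z$ and $\delta$ be independent signs and $Y=4^nZ+\delta$. With probability $4^{-n}$ every label equals $4^n+1$, and then so does $\hat\theta^1$. The risk therefore exceeds $4^n$. Theorem 1 needs no such bound.

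## 3. Proof of the Main Result

Let $\hat W$ and $\hat Z$ be averages over all $n+m$ observations, or expectations if $m=\infty$. Define

$$G=\overline{WW^\top},\qquad u=\overline{W\delta},\qquad h=\bar W-\hat W,\qquad L=\bar\delta+b^\top\hat Z .$$

Write the fitted regression function as $\theta+b^\top Z+\gamma^\top W$. The normal equations are $G\gamma=u$, and the first of them reads $\bar W^\top\gamma=\bar\delta$. Since $\hat\theta$ is the fitted value at $\hat\mu$,

$$\hat\theta-\theta=L-h^\top\gamma,\qquad \frac{n-d}{n}\,MSE=\overline{\delta^2}-u^\top\gamma .\tag{3.1}$$

Both $h$ and $u$ are sums of independent centered terms, so

$$\mathbb E|h|^2=(1-\rho)\,p/n,\qquad \mathbb E|u|^2=\mathbb E(|W|^2\delta^2)/n.\tag{3.2}$$

The second quantity may be infinite under (F).

**Lemma 1.** *Suppose that*

$$\mathbb E\big[(v^\top W)^2\,1\{|W|^2>Kd\}\big]\le\tfrac14\quad\text{for all unit vectors }v.\tag{3.3}$$

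*Then $G\succeq\frac12I$, and hence $|\gamma|\le2|u|$, with probability at least $1-16Kd^2/n$.*

*Proof.* Let $T=WW^\top1\{|W|^2\le Kd\}$. Then $G\succeq\bar T$ and $\mathbb ET\succeq\frac34I$, so it is enough that $|\bar T-\mathbb ET|\le\frac14$. Now apply Chebyshev's inequality, using

$$\mathbb E|\bar T-\mathbb ET|^2\le\frac{\mathbb E|T|^2}{n}\le\frac{Kd\,\mathbb E|W|^2}{n}=\frac{Kd^2}{n}.\qquad\square$$

**Proof of Theorem 1.** Call $\xi$ a *unit variable* if it is an affine function of $(Y,X)$ with $\mathbb E\xi^2=1$. Equivalently, $\xi=v^\top W+a\delta/\tau$ with $|v|^2+a^2=1$. Under (F), each such $\xi^2$ is at most the integrable variable $|W|^2+\delta^2/\tau^2$. Under (G), the unit variables are bounded in $L^{2+\kappa}$. In both cases,

$$\omega(t):=\sup_{n,\,\xi}\ \mathbb E\big[\xi^21\{|\xi|>t\}\big]\to0\quad\text{as }t\to\infty .$$

*The remainders.* Fix $t$ with $\omega(t)\le\frac18$ and take $K=8t^2$. Since $\mathbb P(|W|^2>Kd)\le1/K$, the left side of (3.3) is at most $\omega(t)+t^2/K\le\frac14$. By Lemma 1, $|\gamma|\le2|u|$ outside an event of probability $O(d^2/n)=o(1)$.

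Next, $\sqrt p\,|u|/\tau\to0$ in probability. Under (F) this is the law of large numbers. Under (G), (3.2) bounds its second moment by $p(1+M_3p)/n\to0$. As $|h|=O_P(\sqrt{p/n})$, we obtain

$$h^\top\gamma=o_P(\tau/\sqrt n),\qquad u^\top\gamma=o_P(\tau^2).\tag{3.4}$$

*Normality.* We have

$$\frac{\sqrt nL}{\nu}=\sum_{i\le n}\frac{\delta_i+\rho\,b^\top Z_i}{\nu\sqrt n}+\sum_{n<i\le n+m}\frac{\rho\,b^\top Z_i}{\nu\sqrt n},\tag{3.5}$$

where the second sum is absent if $m=\infty$. The summands are independent centered multiples of unit variables. Their variances are at most $1/n$ and add up to $1$. The Lindeberg sum at level $\eta>0$ is therefore at most $\omega(\eta\sqrt n)\to0$, and (3.5) converges to $N(0,1)$. Since $\tau\le\nu$, (3.1) and (3.4) give the first claim.

*Variance estimates.* For any unit variable, splitting at $|\xi|=n^{1/4}$ gives

$$\mathbb E\big|\overline{\xi^2}-1\big|\le n^{-1/4}+2\omega(n^{1/4})\to0 .$$

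With $\xi=\delta/\tau$, (3.1) and (3.4) yield $MSE/\tau^2\to1$ in probability. With $\xi=(Y-\theta)/\sigma_Y$, for which $\mathbb E(\bar\xi)^2=1/n$, we get $\hat\sigma_Y^2/\sigma_Y^2\to1$ in probability. The ratio $\hat\nu^2/\nu^2$ is a convex combination of these two ratios.

*The rate.* Assume (F) with finite fourth moments. The unit variables then have bounded third moments. By the classical Berry–Esseen inequality, the distribution function of (3.5) is uniformly within $O(n^{-1/2})$ of $\Phi$. Lemma 1, Markov's inequality and (3.2) give

$$\mathbb P\big(\sqrt n\,|h^\top\gamma|/\nu>\eta\big)\le\frac{16Kd^2}{n}+\frac{2\sqrt n\,\|h\|_2\|u\|_2}{\tau\eta}=O\Big(\frac1n+\frac1{\eta\sqrt n}\Big).$$

Since $\Phi$ is Lipschitz, the left side of (2.1) is $O\big(n^{-1/2}+\eta+1/(\eta\sqrt n)\big)$. Take $\eta=n^{-1/4}$. $\square$

---

# Supplement

## S1. Proof of the $\ell_2$-Risk Expansions

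ZBC expand $G^{-1}$ around Gram matrices with up to three observations removed, and estimate twelve expectations separately. We put $D=G-I$ and substitute the normal equations in the form

$$\gamma=u-D\gamma .$$

This reduces the risk to moments of sample means. Expansions of this kind are standard; see Song (2025) and Kelley and Wager (2026) for related uses in regression adjustment.

In Sections S1 and S2 the hypotheses of Theorem 2 are in force, $\lesssim$ hides constants depending only on $M$, and $\varepsilon=\sqrt{p/n}$. We use the Marcinkiewicz–Zygmund inequality: for independent centered random vectors and $q\ge2$,

$$\Big\|\sum_i\xi_i\Big\|_q\le C_q\Big(\sum_i\|\xi_i\|_q^2\Big)^{1/2}.\tag{S.1}$$

The constant is free of the dimension, as one sees by applying the scalar square-function inequality to $g^\top\xi_i$ and averaging over a standard Gaussian vector $g$.

Either design assumption gives $\|W\|_{24}\lesssim\sqrt p$, and so $\|W\delta\|_3\le\|W\|_{12}\|\delta\|_4\lesssim\sqrt p$. Hence

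$$\|h\|_{12}+\|u\|_3+\|L\|_3\lesssim\varepsilon,\quad \|L\|_2+\|\bar\delta\|_3\lesssim n^{-1/2},\quad \|D\|_{12}\lesssim\sqrt n\,\varepsilon^2,\quad\|\hat W\|_{12}\lesssim1.\tag{S.2}$$

The following two lemmas are proved in Section S2.

**Lemma 2.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim n^{-12}$ on which $|\gamma|\le100|u|$ and $\hat\theta^1=\hat\theta$. Also $\|\hat\theta^1-\theta\|_4\lesssim n^{3/2}$.*

**Lemma 3.** *If $m=\infty$, then $\|Dh\|_4\lesssim\varepsilon^2$.*

By Lemma 2 and Hölder's inequality, every random variable $Q$ with $\|Q\|_{6/5}\lesssim\varepsilon^2$ satisfies

$$\mathbb E(\hat\theta^1-\theta)^2=\mathbb EQ+\mathbb E\big[\{(\hat\theta-\theta)^2-Q\}1_{\mathcal E}\big]+O(p/n^3).\tag{S.3}$$

Both choices of $Q$ below meet this norm bound, by (S.2).

**Proof of (2.2).** Take $Q_1=L^2-2L\,h^\top u$. By (3.1),

$$(\hat\theta-\theta)^2-Q_1=2L\,h^\top D\gamma+(h^\top\gamma)^2.\tag{S.4}$$

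The expected absolute value of this difference on $\mathcal E$ is

$$\lesssim\|L\|_2\|h\|_{12}\|D\|_{12}\|u\|_3+\|h\|_{12}^2\|u\|_3^2\lesssim\varepsilon^4.$$

We have $\mathbb EL^2=\nu^2/n$. In a product of three centered sums, only terms with three equal indices contribute to the mean, so

$$\mathbb E(L\,h^\top u)=\frac{1-\rho}{n^2}\,\mathbb E\big[(\delta+\rho\,b^\top Z)\,\delta\,|Z|^2\big]=O(p/n^2).\tag{S.5}$$

Now (S.3) gives (2.2). $\square$

**Proof of (2.3).** Here $L=\bar\delta$ and $h=(0,\bar Z^\top)^\top$. Take $Q_2=Q_1+2\bar\delta\,h^\top Du+(h^\top u)^2$. From (S.4) and $\gamma-u=-D\gamma$,

$$(\hat\theta-\theta)^2-Q_2=-(Dh)^\top\big\{2\bar\delta\,D\gamma+\gamma\,h^\top(\gamma+u)\big\}.$$

By Lemma 3, its expected absolute value on $\mathcal E$ is

$$\lesssim\|Dh\|_4\|u\|_3\big(\|\bar\delta\|_3\|D\|_{12}+\|u\|_3\|h\|_{12}\big)\lesssim\varepsilon^5 .$$

It remains to find $\mathbb EQ_2$. For centered scalar functions $f_1,\dots,f_4$ of one observation,

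$$n^2\,\mathbb E(\bar f_1\bar f_2\bar f_3\bar f_4)=\Big(1-\frac1n\Big)\sum\mathbb E(f_if_j)\,\mathbb E(f_kf_l)+\frac1n\mathbb E(f_1f_2f_3f_4),$$

where the sum runs over the three pairings. Applied coordinatewise, this gives

$$\begin{aligned}n^2\,\mathbb E(h^\top u)^2&=(1-\tfrac1n)\big\{(\operatorname{tr}\Gamma)^2+|\Gamma|^2+\mathbb E(\delta^2|Z|^2)\big\}+\tfrac1n\mathbb E(\delta^2|Z|^4),\\ n^2\,\mathbb E(\bar\delta\,h^\top Du)&=(1-\tfrac1n)\big\{|\Gamma|^2+\mathbb E(\delta^2W)^\top\mathbb E(|Z|^2W)\big\}+\tfrac1n\mathbb E(\delta^2|Z|^4).\end{aligned}$$

In the second line, the pairing of $\bar\delta$ with $h$ vanishes. The first coordinate of $W$ contributes $p\tau^2$ to the inner product.

By Hölder's inequality, $\mathbb E(\delta^2|Z|^4)$ and every term in braces are $O(p^2)$. Thus $\Lambda=O(p^2)$, and (S.5) with $\rho=0$ gives

$$\mathbb EQ_2=\tau^2/n+\Lambda/n^2+O(p^2/n^3).$$

Since $p^2/n^3\le\varepsilon^5$, (S.3) yields (2.3). $\square$

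## S2. Proofs of the Technical Lemmas

**Proof of Lemma 2.** Condition (3.3) holds with some $K=K(M)\ge1$. In the sub-Gaussian case its left side is at most $\|v^\top W\|_4^2K^{-1/2}$. In the bounded case it vanishes for $K=1+M^2$.

Let $A=T-\mathbb ET$, with $T$ as in Lemma 1. Then $\|A\|_{\rm op}\le Kd$ and $\mathbb EA^2\preceq Kd\,I$. Put $N=\lfloor n/24\rfloor$. Expanding the fourth power and using $\operatorname{tr}(A_1A_2A_1A_2)\le\operatorname{tr}(A_1^2A_2^2)$, we get

$$\mathbb E\operatorname{tr}\Big[\Big(\frac1N\sum_{i\le N}A_i\Big)^4\Big]\le\frac{d(Kd)^3}{N^3}+\frac{3d(Kd)^2}{N^2}\lesssim n^{-1/2}.$$

So the average of $T$ over a block of $N$ observations dominates $\frac12I$, except with probability $O(n^{-1/2})$. Among 24 disjoint blocks, all fail with probability $O(n^{-12})$. If one succeeds, then $G\succeq\frac N{2n}I\succeq I/100$. Together with (S.2), this shows that

$$\mathcal E=\{G\succeq I/100,\ |\hat W|\le n/5\}$$

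satisfies $\mathbb P(\mathcal E^c)\lesssim n^{-12}$. On $\mathcal E$ we have $|\gamma|\le100|u|$.

Write the fitted function as $y_0+c^\top W$. Least squares is an orthogonal projection, so $c^\top Gc\le\overline{(Y-y_0)^2}\le r^2$. On $\mathcal E$ this gives $|\hat\theta-y_0|\le|c||\hat W|\le2nr$, and hence $\hat\theta^1=\hat\theta$.

Finally, $|\hat\theta^1-\theta|\le(2n+2)\max_i|Y_i-\theta|$ always holds. The maximum has $L^4$ norm at most $n^{1/4}\|Y-\theta\|_4\lesssim n^{1/4}\sqrt p\le\sqrt n$. $\square$

**Proof of Lemma 3.** With $B=WW^\top-I$ and $V=W-\mathbb EW$, we have $n^2Dh=\sum_{i,j\le n}B_iV_j$. We show that the diagonal and off-diagonal parts each have $L^4$ norm $O(np)$.

For the diagonal, $BV=|Z|^2W-V$, so $\|BV\|_4\lesssim p^{3/2}$. The coordinates of $W$ are orthonormal, so Bessel's inequality gives $|\mathbb E(BV)|\le(\mathbb E|Z|^4)^{1/2}\lesssim p$. By (S.1),

$$\Big\|\sum_iB_iV_i\Big\|_4\lesssim np+\sqrt n\,p^{3/2}\lesssim np .$$

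For the rest, we use the usual decoupling identity (Vershynin, 2018, Section 6.1). The sum $\sum_{i\ne j}B_iV_j$ is the average, over all $J\subseteq\{1,\dots,n\}$, of

$$4\sum_{j\notin J}S_JV_j,\qquad\text{where } S_J=\sum_{i\in J}B_i .$$

Given $S_J$, the vectors $S_JV_j$ for $j\notin J$ are i.i.d. and centered. Their second moment is at most $|S_J|^2$, and their fourth moment is $\lesssim p^2|S_J|^4$. A sum of at most $n$ i.i.d. centered vectors $\xi_j$ has fourth moment at most $3n^2(\mathbb E|\xi|^2)^2+n\mathbb E|\xi|^4$. Since $p^2\le n$, it follows that

$$\Big\|\sum_{j\notin J}S_JV_j\Big\|_4\lesssim\sqrt n\,\|S_J\|_4\lesssim np,$$

where the last step uses (S.1). Averaging over $J$ finishes the proof. $\square$

## S3. The Sharper Rate in Remark 2

We use Theorem 2.1 of Chen and Shao (2007). Let $S=\sum_ig_i$ have variance $1$, where $g_i$ is a centered function of the $i$th of $n$ independent observations. Let $\Delta$ be any statistic, and let $\Delta_i$ be a statistic not involving the $i$th observation. Then

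$$\sup_x|\mathbb P(S+\Delta\le x)-\Phi(x)|\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|S\Delta|+\sum_i\mathbb E|g_i(\Delta-\Delta_i)| .$$

Assume (F), finite fourth moments and $m=\infty$. Take $g_i=\delta_i/(\tau\sqrt n)$ and $\Delta=2\sqrt n\,|h||u|/\tau$. By (3.1) and Lemma 1, $\sqrt n(\hat\theta-\theta)/\tau$ lies between $S-\Delta$ and $S+\Delta$ with probability $1-O(1/n)$.

Delete the $i$th summands of $h$ and $u$ to obtain $h^{(i)}$ and $u^{(i)}$, and set $\Delta_i=2\sqrt n\,|h^{(i)}||u^{(i)}|/\tau$. Then

$$|\Delta-\Delta_i|\le\frac{2}{\tau\sqrt n}\big(|Z_i||u|+|h^{(i)}||W_i\delta_i|\big).$$

The norms $\|g_i\|_4$, $\|h\|_4$, $\|h^{(i)}\|_4$ and $\|u\|_2$ are $O(n^{-1/2})$, while $\|S\|_4$, $\|Z\|_4$ and $\|W\delta\|_2$ are $O(1)$. Hölder's inequality gives $\mathbb E|S\Delta|=O(n^{-1/2})$ and $\mathbb E|g_i(\Delta-\Delta_i)|=O(n^{-3/2})$. Applying the cited bound to $\Delta$ and to $-\Delta$ proves (2.1) with $n^{-1/2}$ in place of $n^{-1/4}$. $\square$
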